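# Exact simulation of the Wright–Fisher model without visiting every generation

Claude

*Autonomous unpublished manuscript*

## Summary

One generation of random mating can be simulated from allele counts at a cost that does not depend on the population size. Genetic drift, however, takes a number of generations proportional to that size. We show that the generations can be skipped too. Consider the Wright–Fisher model with $N$ gene copies, $m$ alleles, constant diploid fitnesses, and arbitrary mutation and recombination, and let $s$ bound the combined strength of these forces in one generation. We draw the allele counts after $T$ generations from exactly the right distribution in $O(m^4(1+sT)\log^C N)$ expected operations. Here $C$ is an absolute constant, and an operation is a step of real arithmetic or a draw of a standard random variate. On the time scale of drift, where $Ns$ and $T/N$ are bounded, this replaces a cost linear in $N$ by a polylogarithmic one. When $Ns$ is bounded and parent-independent mutation makes up a fixed fraction of $s$, we also draw exactly from the stationary distribution at polylogarithmic cost. The exponent $C$ is large, and we make no claim of practical speed.

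*Some key words:* Ancestral selection graph; Contingency table; Direct sampling; Hardy–Weinberg; Perfect simulation; Wright–Fisher model.

## 1 The Wright–Fisher model

A population carries $N\ge2$ copies of a gene, each of one of $m$ types. The types may be alleles at one locus or haplotypes at several. Let $X_t$ be the vector of type counts in generation $t$, and put $x=X_t/N$. Zygotes form in Hardy–Weinberg proportions. A zygote $(a,b)$ survives with probability $w_{ab}\le1$, and then produces a gamete of type $c$ with probability $\gamma_{ab}(c)$. The next generation consists of $N$ independent gametes (Ewens, 2004), so $X_{t+1}$ is multinomial with probabilities

$$p_c(x)=\frac{\sum_{a,b}x_ax_bw_{ab}\gamma_{ab}(c)}{\sum_{a,b}x_ax_bw_{ab}}. \tag{1}$$

We say that the model has *strength at most* $s$, where $0\le s<1$, if for all $a,b,c$,

$$w_{ab}\gamma_{ab}(c)\ \ge\ (1-s)\,\frac{1_{a=c}+1_{b=c}}2. \tag{2}$$

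For example, suppose that all fitnesses are at least $1-\sigma$, and that mutation or recombination interferes with fair Mendelian transmission with probability at most $u$. Then $s=\sigma+u$ will do. The neutral model has $s=0$.

**Slow and fast generation.** Huber et al. (2003) pointed out that a sampler whose cost is proportional to $N$ is exponential in the size of its input, because the input is a list of counts. They drew the genotype table produced by one round of random mating using $O(m^2)$ hypergeometric variates. Their objection applies equally to time. Drawing $X_T$ takes $T$ multinomial variates, and the values of $T$ at which drift matters are of order $N$.

The known alternatives either keep a polynomial dependence on $N$ or change the model.

- Tracing ancestors (Kingman, 1982; Krone & Neuhauser, 1997) is efficient for a small sample, but visits at least $N$ lineages for the whole population.
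- Transition matrix methods, including the fast approximate method of Spence et al. (2023), handle vectors of length at least $N$.
- Jenkins & Spanò (2017) and García-Pareja et al. (2021) simulate certain Wright–Fisher diffusions exactly. These are limits of the chain (1), not the chain itself.
- Shrinking $N$ and rescaling the rates can bias the results (Dabi & Schrider, 2025).

The closest algorithmic work concerns populations that change one interaction at a time. Berenbrink et al. (2020) use hypergeometric tables to carry out about $\sqrt N$ interactions at once. Petrack & Doty (2025) extend this to reaction networks, and Devroye & Los (2024) obtain a similar gain for load balancing. These methods shorten the work within a generation, which for (1) is already independent of $N$. To our knowledge no earlier exact method has cost $o(N)$ when $T$ is of order $N$, even for two neutral alleles.

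**Outline.** We generate the ancestry of the entire population, but store only how many of its nodes fall in each of a few classes. Over a suitable stretch of generations the ancestry splits into small components, nearly all of them trees. We choose the classes so that, given their sizes, the nodes are joined by uniform permutations. Types can then be passed through all the trees at once by drawing contingency tables.

Section 2 gives examples and conventions, and Section 3 describes the ancestry. Section 4 develops the table method. Section 5, the main step, applies it to many generations at once. The two theorems are in Section 6.

## 2 The Problems

**Example A1. Drift with weak forces.** Take $s=O(1/N)$ and $T=O(N)$, the regime of the diffusion approximation. Theorem 1 draws $X_T$ at cost polylogarithmic in $N$. If $s=0$, it does so for every $T$.

**Example A2. A selective sweep.** An allele with advantage of order $s$ spreads in $O(s^{-1}\log N)$ generations. For such $T$ the cost in Theorem 1 is again polylogarithmic, whether $s$ is of order $1/N$, $N^{-1/2}$ or $1$.

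**Example A3. Equilibrium.** With recurrent mutation, one wants to draw from the stationary distribution of the finite chain. Theorem 2 does this when $Ns$ is bounded, under a condition on the mutations.

**Counting operations.** As in Huber et al. (2003), we work with real numbers. Arithmetic, rounding, exponentials and logarithms have unit cost. So do uniform, binomial, Poisson, negative binomial and hypergeometric variates, all of which have generators with bounded expected time in this model (Devroye, 1986). Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

The *census* of a list is the vector counting each value in it. Suppose two lists, with $I$ and $J$ possible values, are paired by a uniform permutation. The census of the pairs is a hypergeometric contingency table, and can be drawn from the two censuses in $O(IJ)$ operations (Patefield, 1981; Huber et al., 2003, Method 2). We call this *drawing a table*.

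## 3 Ancestry

This section is a version of the ancestral selection graph of Krone & Neuhauser (1997). For discrete generations with a random number of potential parents, see González Casanova & Spanò (2018).

**Revisions.** For $s>0$ put

$$D_{ab}(c)=\frac1s\left\{w_{ab}\gamma_{ab}(c)-(1-s)\frac{1_{a=c}+1_{b=c}}2\right\}.$$

These numbers are nonnegative, and $\sum_cD_{ab}(c)=(w_{ab}-1+s)/s\le1$. A *revision* of a gene picks two independent uniform members of the previous generation, of types $a$ and $b$ say. It changes the type of the gene to $c$ with probability $D_{ab}(c)$, and with the remaining probability does nothing. *Geometric* will always mean $P(J=j)=(1-s)s^j$ for $j\ge0$.

LEMMA 1. *Copy a uniform member of the previous generation and apply a geometric number of revisions. The resulting type has distribution $p(x)$.*

*Proof.* The case $s=0$ is clear. Otherwise let $q$ be the distribution, let $\bar w$ be the denominator in (1), and put $\bar D=(\bar w-1+s)/s$. Separating off the last revision, if there is one, gives

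$$q=(1-s)x+s\sum_{a,b}x_ax_bD_{ab}+s(1-\bar D)q.$$

The first two terms sum to $\bar w\,p(x)$, and $1-s(1-\bar D)=\bar w$. □

Start with $n$ lineages and give each a geometric number of revisions. Each lineage makes one *request* for its own parent, and two more for each revision. Throw the requests independently and uniformly into $N$ bins. The nonempty bins are the lineages of the previous generation. Repeating this gives the *ancestry*. Let $A_t$ be the number of lineages after $t$ generations.

To *evaluate* an ancestry, give types to its oldest lineages and work forward. Each request copies the type of its bin, and each lineage applies its revisions.

Given which requests share a bin, the distinct parents form a uniform sample without replacement. Lemma 1 and induction therefore give the following.

LEMMA 2. *Draw the ancestry of $n$ lineages through $G$ generations. Give its oldest lineages the types of an independent sample without replacement from generation $\tau$, and evaluate. The result is distributed as a sample of size $n$, without replacement, from generation $\tau+G$.*

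The next lemma will control the running time.

LEMMA 3. *Let $s\le1/2$ and $1\le n\le N$. Then*

$$E(A_{t+1}\mid A_t=n)\le n\left(1+4s-\frac{n-1}{3N}\right), \tag{3}$$

$$E(A_{t+j}-1\mid A_t=n)\ge\frac{n-1}2\qquad(0\le j\le N/n), \tag{4}$$

$$E\sum_{t<T}(A_t-1)\le3N(\log N+4sT). \tag{5}$$

*Proof.* The expected number of bins filled by the $n$ requests for the lineages' own parents is

$$N\{1-(1-1/N)^n\}\le n-\binom n2\frac1N+\binom n3\frac1{N^2}\le n-\frac{n(n-1)}{3N}.$$

The expected number of other requests is $2ns/(1-s)\le4ns$. This proves (3).

For (4), follow each lineage through its own parents only. A given pair merges within $j$ generations with probability at most $j/N$. So the expected number of distinct lineages is at least $n-\binom n2j/N$.

By (3) and Jensen's inequality,

$$E(\log A_{t+1}-\log A_t\mid A_t)\le4s-\frac{A_t-1}{3N}.$$

Summing over $t$, and using $1\le A_t\le N$, gives (5). □

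**Stages.** We generate the ancestry in consecutive pieces, called *stages*. Generating a stage has two parts.

1. Given its number $n$ of youngest lineages, we draw and store a partial description, which includes the number $n'$ of oldest lineages.
2. Later we are given a census of $n'$ types. We draw the census of the $n$ youngest lineages that results from assigning these types in uniformly random order and evaluating. This draw is conditional on the stored description.

The *cost* of a stage is the expected work in both parts. Samples are exchangeable, so by Lemma 2 only censuses need to pass from one stage to the next.

## 4 Tables for forests

A *tabulated forest* is specified by a list of classes of nodes and the number of nodes in each class. A class has at most four numbered ends. Each end has a label and a sign, and each label occurs equally often with each sign. The forest itself is random: independently for each label, the positive ends are joined to the negative ends by a uniform bijection. In our applications the labels force the result to have no cycles. Only the counts are stored.

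We can mark a uniformly random subset of the nodes in certain classes, or hand them a given census of values in random order. This just splits the classes by drawing a table, and leaves a tabulated forest.

A *sweep* gives each label a direction and each class an integer height, so that every edge leads from some height $h$ to height $h+1$. Each node reads the values on its incoming edges and writes values on its outgoing edges. Its rule may be random, but depends only on its class. A *refined class* is a class together with the values on its ends. A *refined label* is a label together with a value.

LEMMA 4. *If a sweep uses $q$ values, the sizes of the refined classes can be drawn exactly in $O(q^4)$ operations per class. Given these sizes, the forest with its values is the tabulated forest with the refined classes and labels.*

*Proof.* Work in order of increasing height. Consider a label whose edges enter height $h$. The census of the values on its sending ends is already known. Its bijection is independent of those values, which depend only on lower edges and nodes.

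Group the receiving ends by class and end number. One table gives the census received by each group. Given these tables, the arrangements within the groups are uniform and independent. For each class of height $h$, at most three further tables therefore give the census of input tuples. Multinomial draws then give the outputs. This proves the first claim.

For the second claim, name the nodes. An outcome consists of the bijections and a value on every end, with equal values at the two ends of each edge. Its probability is a constant times a product over the nodes, each factor depending only on the class and values of that node. So, given all the values, the bijections are uniform among those that preserve values. This is the tabulated forest stated. □

LEMMA 5. *For $s\le1/2$ and $n\le N$, a stage of one generation can be generated at cost $O(m^4\log^CN)$.*

*Proof.* We use two forests. The first describes the revisions. By successive binomial draws, find how many lineages have $0,1,2,\ldots$ revisions. A lineage with $j$ revisions is a tree with $j$ revision nodes, one leaf for the lineage, and $1+2j$ leaves for its requests. Let $k$ be the total number of requests.

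The second forest describes the bins, by Poissonization as in Devroye & Los (2024). By successive binomials, draw the census of $N$ independent Poisson loads of mean $4k/N$. Repeat until their total $k'$ is at least $k$. By Chebyshev's inequality each attempt succeeds with probability at least $5/9$. Given $k'$, the loads are those of $k'$ balls thrown uniformly.

Represent a bin of load $d\ge1$ by a fixed binary tree with a leaf for each ball and a leaf for the bin. Mark $k$ of the balls at random as the requests. A sweep that takes logical ORs finds the number of bins containing a request.

Both forests are tabulated: take the class of a node, and the label of an edge, to be its tree shape and its position in that shape. Evaluation takes one sweep in each forest, first copying types from bins to requests and then applying the revisions. The number of classes is polynomial in the largest number of revisions and the largest load. Every fixed moment of these maxima is polylogarithmic in $N$, by the exponential tails of the geometric and Poisson distributions. Now apply Lemma 4. □

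## 5 Many generations at once

Put

$$\delta=10^{-6},\qquad z=2n+\lceil20\delta^{-1}\log N\rceil,\qquad G^*(n)=\left\lfloor\min\left(\frac{\delta N}{2z},\frac{\delta}{128s}\right)\right\rfloor, \tag{6}$$

where the second term is infinite if $s=0$. This section proves the following.

PROPOSITION 1. *If $1\le G\le G^*(n)$, a stage of $G$ generations can be generated at cost $O(m^4\log^CN)$.*

Note that the hypothesis implies $4z\le N/2$ and $s\le1/4$.

### 5·1 *Slots and arrows*

Fix any $M$ with $n\le M\le N$. We keep lineages in numbered slots. A *cell* is a pair $(i,t)$, where $i\le M$ is a slot and $t\le G$ is a generation, counted backwards. Give each cell an independent geometric number of revisions, and let $L$ be their total.

The *supply* is a uniform permutation of $1,\ldots,M$, followed by $M+1,M+2,\ldots$. The $n$ lineages begin in the first $n$ slots of the supply. Generation $t$ has two steps.

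(a) In a fixed order, each revision in a cell $(i,t)$ reserves the next two slots of the supply as its *private* slots. These become occupied if slot $i$ was occupied when the generation began. An occupied slot above $M$ is treated in the same way, with a fresh geometric number of revisions.

(b) The occupied slots are thrown into $N$ bins. In each nonempty bin the smallest slot stays occupied, and the others merge into it and become empty.

A slot is empty when it is reserved, and the revisions of generation $t$ are independent of everything before it. So this process generates the ancestry of Section 3, whatever the value of $M$.

Condition on $L$, and suppose that $n+2L\le M$. Then no slot above $M$ is used. The numbers of revisions in the cells form a uniform array with total $L$. The $n+2L$ slots handed out are a uniform ordered sample from $1,\ldots,M$, independent of that array.

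In this case step (b) can be carried out by *arrows*, in the manner of the look-down construction (Donnelly & Kurtz, 1999). Independently, each cell has an arrow to each given slot $j\le M$ with probability $1/N$, and no arrow with probability $1-M/N$. Go through the occupied slots in increasing order. Merge $i$ into $j$ if the arrow of $(i,t)$ points to $j$, and $j<i$, and $j$ is still occupied. Each slot then joins each earlier group with probability $1/N$, as (b) requires.

### 5·2 *Independent components*

Since $M$ is arbitrary, we may make it random. We do so in a way that makes the components independent, as in Boltzmann sampling (Duchon et al., 2004).

A *configuration* on slots $1,\ldots,v$ gives each of the $vG$ cells at most one arrow and an ordered list of revisions. Each revision has an ordered pair of private slots, and no slot is used twice as a private slot. The other slots are *free*. With $f$ free slots, $E$ arrows and $R$ revisions, we have $v=f+2R$. The *weight* of the configuration is

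$$z^f\alpha^E\beta^R,\qquad \alpha=2/N,\quad\beta=\delta/G.$$

Its graph has the slots as vertices, one edge for each arrow, and two edges from each revised slot to the private slots of that revision. If this graph is connected then $E\ge f-1$, with equality exactly when it is a tree.

For every connected configuration on $1,\ldots,v$ with $1\le v\le4z$, take an independent Poisson number of copies, with mean equal to its weight divided by $v!$. Let $M$ be the total number of slots. Distribute the numbers $1,\ldots,M$ among the copies uniformly, preserving the order within each copy.

A given configuration on $M\le4z$ slots then has probability proportional to its weight divided by $M!$. Indeed, the factorials of the multiplicities in the Poisson probabilities, and the factors $v!$, cancel against the probability of the numbering.

Consequently, given $M\le4z$ and the total number $R$ of revisions, the following three objects are independent:

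- the array of revision counts, which is uniform with total $R$;
- the private slots, which are a uniform ordered sample;
- the arrows, which are independent over cells and point to each given slot with probability $\alpha/(1+M\alpha)=2/(N+2M)$.

*Accept* the configuration if

$$M\le4z,\qquad M-2R\ge n,\qquad R\ge\delta z/2. \tag{7}$$

This depends only on $M$ and $R$, so it preserves the three properties. Put $K=\lceil\log_2(21z)\rceil=O(\log N)$. Call a component *regular* if it is a tree with at most $K$ arrows and revisions in total.

LEMMA 6. *The probability of (7) is at least $1/3$. The irregular components can be listed explicitly in $O(1)$ expected operations, and their total size has bounded moments.*

*Proof.* The total weight of all configurations with parameters $(f,E,R)$, connected or not, divided by $v!$, is

$$\mu(f,E,R)=\frac{z^f}{f!}\binom{vG}E(v\alpha)^E\binom{vG+R-1}R\beta^R.$$

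Using $\alpha G\le\delta/z$, $R\le vG$ and $v^j/j!\le e^v$, we obtain

$$\mu\le\frac{z^f}{f!}\,\frac{(\delta v^2/z)^E}{E!}\,\frac{(2\delta v)^R}{R!}\le e^{3v}(v/z)^{E-f}\delta^E(2\delta)^R.$$

If $E\ge f$, then $v\le E+2R$. If $E=f-1$, then $v=E+2R+1$. Both $4e^3\delta$ and $2e^6\delta$ are below $10^{-3}$. So for $v\le4z$,

$$\mu\le1000^{-(E+R)}\quad(E\ge f),\qquad\mu\le21z\cdot1000^{-(E+R)}\quad(E=f-1). \tag{8}$$

The number of isolated slots is Poisson with mean $z$. By (8), the mean of $M$ is at most

$$z+\sum_{j\ge1}(2j+1)(j+1)(21z+j+1)1000^{-j}<1.2z.$$

Hence $M>4z$ has probability at most $0.3$. The components consisting of one revision on three slots are Poisson in number with mean $z\beta G=\delta z>13$. By Chebyshev's inequality, the last two conditions of (7) fail with probabilities at most $4/z$ and $4/13$. This proves the first claim.

By (8), the parameters of an irregular component satisfy $\mu\le2^{-(E+R)}$. Draw a Poisson process of intensity $2^{-(E+R)}$ on the triples with $0\le f\le E+1$. Its total intensity is finite. Discard the triples that are regular or violate $1\le v\le4z$, and keep each other triple with probability $2^{E+R}\mu$.

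For each triple kept, draw a uniform configuration with those parameters, and retain it if it is connected. By Poisson thinning this gives exactly the irregular components. The work for a triple is polynomial in $E+R+1$, which proves the remaining claims. □

### 5·3 *Tabulating the regular components*

There are too many regular components to list, and too many shapes to give each its own class. We therefore build all of them together, one node at a time. Isolated slots form a separate shape, so assume that $v\ge2$.

**Diagrams.** Replace each slot by a path, its *line*, which runs from a *start node* through some *ports* to an *end node*. Edges along lines are *wires*, and the other edges are *links*.

- A revision has a *revision port* on the line of its cell. This is joined by two numbered links to *birth ports* on the lines of its private slots.
- An arrow has a *tail port* on the line of its cell. This is linked to a *head port* on the line to which it points.

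Sort the ports on each line by generation. Within a generation put the revision ports first, in list order, then the birth port, then the tail port, and finally the head ports in uniformly random order. Root the diagram at the start node of a uniformly random line. Contracting the lines recovers the graph of the component, so the diagram is a tree. It has $O(K)$ nodes, each of degree at most four.

Every node has a slot number and a generation. Start and end nodes take the generation of their neighbour. To form the *shape* of the diagram, erase these numbers but keep the following *state* on each edge:

- the kinds of its two nodes, and which of their ends it uses;
- how their generations compare, and how their slot numbers compare ($<$, $=$ or $>$);
- for a wire, a flag saying whether a birth port is still to come on its line;
- for a wire leaving a head port, the *position* of that port among the head ports of its line and generation.

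Shapes obey four rules, each of which can be checked at one edge or one node.

(i) Along a wire the slot is constant and the generation does not decrease. Generations are equal next to a start or end node. Between two ports they can be equal only if the ports follow the order above, in which only revision ports and head ports may repeat. No wire joins a start node directly to an end node.

(ii) A link joins a tail port to a head port, or a revision port to a birth port. Its nodes have equal generations and unequal slots.

(iii) The flag goes from on to off at a birth port, is unchanged at other ports, and is off at an end node.

(iv) The position of a head port is one more than that of the preceding node if that node is a head port of the same generation. Otherwise it is $1$.

Conversely, take a tree $S$ of such nodes, rooted at a start node and obeying (i)–(iv), with $E$ tail ports and $R$ revision ports. Its wires form $v=E+2R+1$ lines. Let $W_{\rm gen}(S)$ count the maps from its nodes *into* $\{1,\ldots,G\}$ that obey the generation comparisons. Let $W_{\rm slot}(S)$ count the maps *onto* $\{1,\ldots,v\}$ that obey the slot comparisons.

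A map of the second kind numbers the lines bijectively. Rules (i) and (iii) allow at most one arrow in a cell and one birth on a line. So each pair of maps gives exactly one tree configuration, with a chosen root line and a chosen order of head ports. The number of such orders is the product of the positions.

It follows that the shapes with $1\le E+R\le K$ occur in independent Poisson numbers, with means

$$\frac{z^{E+1}\alpha^E\beta^R}{v\cdot v!}\;W_{\rm gen}(S)\,W_{\rm slot}(S)\prod_{\text{head ports}}\frac1{\text{position}}. \tag{9}$$

**Making the weights local.** The two factors $W$ depend on the whole shape. We expand them by recording ranks, much as Atkinson (1990) does for linear extensions of trees.

Let $B$ be a rooted tree with a comparison on each edge. Let $V_B(a,b)$ count the maps from its nodes onto $\{1,\ldots,a+b+1\}$ that obey the comparisons and send the root to $a+1$. If the branches at the root are $B_1,\ldots,B_d$, then

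$$V_B(a,b)=\sum_{(a_i,b_i)}\Gamma\,\prod_{i=1}^dV_{B_i}(a_i,b_i). \tag{10}$$

Here $\Gamma$ counts the tuples of increasing injections

$$\phi_i:\{1,\ldots,a_i+b_i+1\}\to\{1,\ldots,a+b+1\}\qquad(i=1,\ldots,d)$$

with two properties. Their images, together with $a+1$, cover the range. Also each $\phi_i(a_i+1)$ compares with $a+1$ as the edge to $B_i$ prescribes. To see (10), factor the restriction of a map to $B_i$ uniquely as a surjection followed by an increasing injection.

The coefficient $\Gamma$ is nonnegative, and depends only on the pairs $(a,b)$, $(a_i,b_i)$ and the $d$ comparisons. Since $d\le3$, it can be computed in time polynomial in $K$. Scan the range from left to right, recording how many points of each $\phi_i$ have been placed. With the appropriate comparisons in each case,

$$W_{\rm gen}(S)=\sum_{a,b}\binom G{a+b+1}V^{\rm gen}_S(a,b),\qquad W_{\rm slot}(S)=\sum_{a'+b'+1=v}V^{\rm slot}_S(a',b'). \tag{11}$$

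Now give the edge above each branch a *label*, using a dummy edge above the root. The label consists of:

- the state of the edge;
- the numbers of nodes, tail ports and revision ports in the branch;
- a pair $(a,b)$ for generations and a pair $(a',b')$ for slots.

A *production* specifies the label above a node and the labels on the edges to its children. It must obey (i)–(iv), and the three counts must add up correctly. Its weight is $\Gamma^{\rm gen}\Gamma^{\rm slot}$, divided by the position if the node is a head port. A root label has the additional factor

$$\frac{z^{E+1}\alpha^E\beta^R}{v\cdot v!}\binom G{a+b+1}1_{a'+b'+1=v}. \tag{12}$$

The weight of a labelled shape is (12) times the product of the weights of its productions. By (10) and (11), summing this weight over all labellings of $S$ gives (9). There are only $K^{O(1)}$ labels and productions.

LEMMA 7. *The shapes of the regular components can be generated as a tabulated forest with $O(\log^CN)$ classes, in $O(\log^CN)$ operations.*

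*Proof.* Let $Z(\ell)$ be the total weight of the branches below an edge labelled $\ell$. It is the sum, over the productions for $\ell$, of the production weight times the values of $Z$ at the child labels. Compute it in order of increasing number of nodes.

For each root label with $1\le E+R\le K$, draw a Poisson number of roots with mean (12) times $Z$. Expand each edge independently, choosing a production with probability proportional to its term in $Z$. The factors $Z$ telescope. So labelled shapes occur in independent Poisson numbers with their weights as means, and forgetting the labels gives (9).

We carry out this expansion on counts, in order of decreasing number of nodes. When label $\ell$ is reached, the number of edges carrying it is known, because their parents have larger branches. Independent choices of production for these edges are equivalent to one multinomial draw, followed by a uniform bijection between the edges and the nodes drawn. Later counts do not depend on that bijection. Given all the counts, the bijections are therefore independent and uniform. This is a tabulated forest whose classes are the productions. Finally add a Poisson number, of mean $z$, of isolated slots. □

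Below we use two sweeps, whose directions are determined by the edge states. In a tree, a choice of directions determines the height of every node once the root has height $0$. These heights are $O(K)$ in absolute value and can be computed from the root down. We append both heights to the labels during the expansion. This changes no weights and multiplies the number of classes by $O(K^2)$.

### 5·4 *Proof of Proposition 1*

Use Lemmas 6 and 7 to draw configurations until (7) holds. The totals $M$ and $R$ can be read from the class sizes and the list of irregular components. Then draw $L$ as a sum of $MG$ geometric variables, which takes one negative binomial variate. In each of the two cases below we generate the process of Section 5·1, conditional on this $L$.

**Case $L\le R$.** Mark a uniform subset of $L$ revisions as *real*. Mark each arrow as real independently with probability $(N+2M)/(2N)$, which is at most $1$. Place the lineages in a uniform subset of $n$ free slots. All three markings can be done on counts.

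The real arrows point to each slot with probability $1/N$. A uniform array with total $R$ corresponds to a uniform arrangement of $R$ stars and $MG-1$ bars. Keeping a uniform subset of $L$ stars leaves a uniform arrangement, so the real revisions form a uniform array with total $L$. Their private slots and the $n$ starting slots, in random order, are a uniform ordered sample, independent of that array. Also $n+2L\le M$ by (7). The real revisions and arrows thus have exactly the conditional distribution described in Section 5·1.

Run the irregular components explicitly. On the regular ones, make a first sweep that carries one bit, for occupancy. Wires point from start to end, revision links point to the birth ports, and arrow links point from head to tail.

- A start node sends $1$ if it holds a lineage, and $0$ otherwise.
- A revision port passes its bit along the line. It sends $1$ on both links if that bit is $1$ and the revision is real, and otherwise sends $0$.
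- A birth port passes on the bit from its link.
- A head port passes its bit along the line and copies it to its link.
- A tail port passes its bit along, unless the arrow is real, points to a smaller slot, and brings a $1$ on the link. In that case it sends $0$.

The order of the ports within a generation makes this exactly (a) and (b). The number $n'$ is the number of end nodes that receive a $1$, plus the corresponding number for the irregular components. Store the refined class sizes and the irregular components. By Lemma 4 the regular part is still a tabulated forest.

When the census of $n'$ types arrives, distribute it among the occupied ends by drawing a table. Give the other ends a dummy value. Evaluate the irregular components explicitly. On the regular ones make a second sweep, with the wires and revision links reversed.

- A head port passes its type along the line and copies it to its link.
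- A tail port passes on the type from its link if a merger occurred there, and otherwise the type from its line.
- A birth port sends its type to its link and the dummy value along its line.
- A revision port that is real and occupied revises the type on its line using the two types on its links. Any other revision port passes its type along.

These rules depend only on the refined class. The census at the occupied start nodes is the required output. By Lemmas 4, 6 and 7, the cost is $O(m^4\log^CN)$.

**Case $L>R$.** Discard the configuration. Draw a uniform array with total $L$, and run (a) and (b) explicitly. There are at most $N$ generations, each beginning with at most $N$ lineages, and $MG\le N$. Given $L$, the cost is therefore $O(m(L+N^2)\log^CN)$.

This case is rare. Given $M$ and $R$, (6) and (7) imply

$$E\,2^L=\left(\frac{1-s}{1-2s}\right)^{MG}\le e^{2sMG}\le e^{\delta z/16}.$$

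Since $1+L\le2\cdot2^{L/2}$ and $R\ge\delta z/2$,

$$E\{(L+N^2)1_{L>R}\}\le2N^2\,2^{-\delta z/4}e^{\delta z/16}\le2N^2e^{-\delta z/10}\le2.$$

Given $M$ and $R$, the variable $L$ has its correct distribution, and both cases generate the correct process given $L$. The stage is therefore exact. □

## 6 Fast generation of random variates

When there is only one lineage, nothing happens until it is revised. The waiting time is one variate. The generation containing the revision can be simulated explicitly, with one plus a geometric number of revisions. We call this stage a *skip*. A skip is cut short if it would pass generation $0$.

**Generating from the Wright–Fisher model**

`Input:` $N,\ T,\ X_0,\ w,\ \gamma$, and a strength bound $s\le1/2$

1. **Let** $n\leftarrow N$ and $\tau\leftarrow T$
2. **While** $\tau>0$
3. &emsp;**If** $n=1$, draw a skip
4. &emsp;**Else if** $G^*(n)=0$, draw one generation by Lemma 5
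5. &emsp;**Else** draw $\min(G^*(n),\tau)$ generations by Proposition 1
6. &emsp;**Store** the stage, subtract its length from $\tau$, and **let** $n\leftarrow n'$
7. **Choose** the census of a sample of size $n$, without replacement, from $X_0$
8. **Evaluate** the stored stages, oldest first, and **return** the final census

THEOREM 1. *There is an absolute constant $C$ with the following property. For every model (1) of strength at most $s$, every $N\ge2$, every $X_0$ and every $T$, the vector $X_T$ can be drawn exactly in an expected number of operations*

$$O\big(m^4(1+sT)\log^CN\big).$$

*Proof.* If $s>1/2$, simulate every generation directly, at cost $O(m^3T)$. Otherwise use the algorithm above. Its stages make up the ancestry of all $N$ genes through $T$ generations, so it is exact by Lemma 2. Conditional on the earlier stages, each stage costs $O(m^4\log^CN)$. It remains to count the stages.

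Every skip, except possibly the last, ends with a generation in which a lone lineage is revised. So the expected number of skips is at most $1+sT$.

Consider any other stage, apart from the last. It starts with $n\ge2$ lineages and has length $G=\max(1,G^*(n))\le N/n$. We have $z=O((n-1)\log N)$, so (6) gives

$$1\le CG\left(s+\frac{(n-1)\log N}N\right).$$

Sum this over the stages. The terms $Gs$ total at most $sT$. By (4), $G(n-1)$ is at most twice the conditional expectation of the sum of $A_t-1$ over the generations of that stage. Hence by (5) the terms $G(n-1)/N$ have expected total at most $6(\log N+4sT)$. The expected number of stages is therefore $O((1+sT)\log^2N)$. □

*Remark* 1. By the Markov property, the theorem can be applied to successive intervals. This gives joint draws at several specified times, and allows piecewise constant population sizes and parameters. Each change of size takes one ordinary multinomial draw. For even $N$, the genotype table of the newborn zygotes is obtained by passing $X_T$ to the sampler of Huber et al. (2003).

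**Equilibrium.** Suppose that for some $\eta>0$ and some probability vector $\pi$,

$$D_{ab}(c)\ge\eta\,\pi(c)\qquad\text{for all }a,b,c. \tag{13}$$

For example, suppose that fitnesses are at least $1-\sigma$, that recombination has probability at most $r$, and that each gamete then mutates with probability $u$ to a type drawn from $\pi$. Then (13) holds with $s=\sigma+r+u$ and $\eta=(1-\sigma)u/s$.

We use coupling from the past (Propp & Wilson, 1996), which Fearnhead (2001) applied to samples under selection.

THEOREM 2. *Fix $\theta$ and $\eta>0$. Suppose that the model has strength at most $s$, where $0<s\le\min(1/2,\theta/N)$, and that (13) holds. Then the chain has a unique stationary distribution, and we can draw from it exactly in $O(m^4\log^CN)$ expected operations. The implied constant depends only on $\theta$ and $\eta$.*

*Proof.* Put $b=6+24\theta$ and $B=\lceil1+\log(4b)\rceil$. We first show that, from any starting number of lineages,

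$$P(A_{BN}=1)\ge\tfrac14e^{-4bB\theta}. \tag{14}$$

Let $a_t=EA_t$. By (3) and Jensen's inequality, $a_t\ge b$ implies $a_{t+1}\le a_t-a_t^2/(6N)$, and hence $1/a_{t+1}\ge1/a_t+1/(6N)$. So $a_t<b$ for some $t\le N$. At that time $A_t\le2b$ with probability at least $1/2$.

Follow these lineages through their own parents until time $BN$. They fail to merge into one with probability at most $2be^{-(B-1)}\le1/2$. Supply their revisions from an independent array of at most $2bBN$ geometric variables. All of these vanish with probability at least $(1-s)^{2bBN}\ge e^{-4bB\theta}$. This proves (14).

Now generate the ancestry in blocks of $BN$ generations, as in Theorem 1. Whenever a block ends with one lineage, perform a skip with no time limit.

By (13), the last revision applied in that skip is a mixture of two rules. With probability $\eta$ it draws the type from $\pi$, regardless of its inputs. Otherwise it follows a residual rule. Toss this coin now. In the first case stop, draw the type, and evaluate the stored stages. In the second case record the residual rule for that revision and begin another block.

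By (14) the expected number of blocks is bounded in terms of $\theta$ and $\eta$. The proof of Theorem 1 bounds the cost of each block, from any starting number of lineages.

If the procedure stops within $T$ generations, evaluating the ancestry gives the same answer whatever the population was $T$ generations earlier. Thus, from every $X_0$, the total variation distance between $X_T$ and the output is at most the probability of not having stopped by then. This tends to zero, so the output has the unique stationary distribution. □

## 7 Conclusions

Contingency table draws remove the need to visit each individual in one generation. Applied to the ancestry, they also remove the need to visit each generation. Up to a polynomial in $m$ and $\log N$, the cost of an exact draw is $1+sT$, which measures the selection, mutation and recombination acting on a single line of descent.

The result has three limitations. It gives no gain when $s$ is of order one, as for a nearly lethal genotype. It returns counts at specified times, and not the full path. Finally, the exponent $C$ and the constants in (6) are far too large for use as they stand. Most of the exponent comes from the rank labels in Section 5·3, so that is the place to look for a practical version.
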